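# Sketching Real Tensor Products in Almost-Linear Time via Weighted Complex Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor sketches compress $\mathbf x_1\otimes\cdots\otimes\mathbf x_p$ while approximately preserving inner products. They read the $N$ nonzero entries of the factors once, but then do work proportional to the sketch dimension for every factor. For error $\varepsilon$, `Recursive TensorSketch` takes $\tilde O(N+p^2/\varepsilon^2)$ time, and we show that complex signs do not improve this. We introduce `PhaseSketch`, an oblivious feature map for real factors of arbitrary dimension. It has $\varepsilon^{-2}(p/\varepsilon)^{o(1)}$ coordinates, has mean squared error $\varepsilon^2$ relative to the squared norms, and is computed in time $(N+\varepsilon^{-2})^{1+o(1)}$. Up to the $o(1)$, this is the time needed to read the input and write the output. Linear models on these features also approximate every multilinear model of bounded Frobenius norm, in mean square over a dataset. The map is nonlinear, and its estimator is a slightly biased inner product with data-independent complex weights. It is not a subspace embedding.

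## 1 Introduction

For tuples $\mathbf x=(\mathbf x_1,\dots,\mathbf x_p)$ and $\mathbf y=(\mathbf y_1,\dots,\mathbf y_p)$ of vectors in $\mathbb R^d$, the tensor product kernel is
$$k(\mathbf x,\mathbf y)=\Big\langle\bigotimes_j\mathbf x_j,\bigotimes_j\mathbf y_j\Big\rangle=\prod_{j=1}^p\langle\mathbf x_j,\mathbf y_j\rangle .$$
The polynomial kernel is the case of equal factors. Explicit features have $d^p$ coordinates, so one uses short random features instead.

`TensorSketch` (Pham & Pagh, 2013) has variance $O(3^p/D)$ with $D$ coordinates. Complex random variables lower the base to $2$ (Wacker et al., 2024; Anonymous, 2026). `Recursive TensorSketch` (Ahle et al., 2020) has variance $O(p/D)$ for $D\ge p$, and combines the factors through $p-1$ convolutions of length $D$. The order $p$ therefore enters its running time twice: through the variance and through the number of convolutions.

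Anonymous (2026) aims for input-sparsity time with a variance that is independent of $p$, and states the bound $2/D$ for a complex recursive sketch. Proposition 2 shows that this bound fails. We show that, with a more general estimator, both factors of $p$ can be replaced by a subpolynomial overhead. Our contributions are as follows.

- **Almost-linear time.** For real factors with $N$ nonzeros in total, a nonlinear feature map with a weighted inner product achieves normalized mean squared error $\varepsilon^2$ in time $(N+\varepsilon^{-2})(p/\varepsilon)^{o(1)}$ (Theorem 1). For dense factors with $p=d=1/\varepsilon$, the time drops from about $\varepsilon^{-4}$ to $\varepsilon^{-2-o(1)}$.
- **Lower bounds.** Complex `Recursive TensorSketch` needs width $\Omega(p/\varepsilon^2)$. Every weighted sketch needs dimension $\Omega(\varepsilon^{-2})$ when $d^p\ge\varepsilon^{-2}$ (Proposition 2).
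- **Concentration and linear models.** We give an $(\varepsilon,\delta)$ guarantee, at an additional cost of about $1/\varepsilon$ per nonzero (Corollary 7). We also approximate arbitrary multilinear models in mean square, with error relative to their Frobenius norm (Corollary 8).

**Intuition behind our approach:** Fourier features share work between factors: one fast transform adds the contributions of all factors to all $D$ phases. However, such features depend only on differences of inputs, and $k(\mathbf x,\mathbf y)$ can be large while many $\mathbf y_j$ are near $-\mathbf x_j$.

We remove this ambiguity by multiplying each factor by the phase of a complex Gaussian projection. If two lines meet at angle $\theta$, the rotated vectors have expected squared distance $O(\theta^2\log(e/\theta))$. The sign of a real projection would give order $\theta$, which is too large to sum over $p$ factors.

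After rotation, the kernel is an average of a phase times a polynomial in the differences. On a small random group of factors, only the low-degree terms of this polynomial matter, and weighted Fourier features can represent them. Multiplying all group estimators would inflate the weights. We avoid this by expanding around a coarse sketch of each group, so that each feature uses only a few group estimators.

**Implications of our results:** The estimator separates into a function of $\mathbf x$ and a function of $\mathbf y$. Kernel averages over a dataset can therefore be answered from one averaged feature vector, and linear models can be trained on the features.

**Organization of the paper:** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the construction and all proofs. Section 5 lists limitations.

## 2 Related Work

Kar & Karnick (2012) multiply independent random projections of the factors. Pagh (2013) and Pham & Pagh (2013) convolve `CountSketch` vectors (Charikar et al., 2004) to obtain input-sparsity time. Wacker et al. (2024), Anonymous (2026) and Sharma et al. (2026) study complex versions. The variance of these non-recursive constructions is exponential in $p$.

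Tree and tensor-train sketches have polynomial dependence on $p$ (Ahle et al., 2020; Rakhshan & Rabusseau, 2020; Cazeaux et al., 2026). To our knowledge, $\tilde O(N+p^2/\varepsilon^2)$, from Theorem 1 of Ahle et al., is the best published time for oblivious features of general tensor products. Song et al. (2021) accelerate the case of equal factors, and Woodruff & Zandieh (2022) use data-dependent sampling. Both keep a term in which a power of $p$ multiplies the target dimension. Several of these works give spectral guarantees, which we do not.

We borrow the following tools.

- Fourier features are due to Rahimi & Recht (2007). Le et al. (2013) and Mahabadi et al. (2026) accelerate them for the Gaussian kernel, and Liu et al. (2021) use signed spectral measures.
- Evaluating many pairwise independent sign patterns with one transform is the mechanism of Pagh (2013).
- Our sign patterns for power sums play the role of the roots of unity in Ganguly (2004).
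- The Gaussian chain in Definition 4.4 is the tensor-train projection of Rakhshan & Rabusseau (2020).
- Corollary 7 uses independent blocks as in Kane & Nelson (2014). Corollary 8 uses the ridge representation of Bach (2017).

## 3 Preliminaries

**Notation:** Write $N=\sum_j\mathrm{nnz}(\mathbf x_j)$ and $\|\mathbf x\|=\prod_j\|\mathbf x_j\|_2$. A tuple with a zero factor is mapped to zero, so we assume $N\ge p$. The $n$-th elementary symmetric polynomial is $e_n$, and $\mathrm i=\sqrt{-1}$. Transposition never includes conjugation.

We count real arithmetic operations and elementary function evaluations at unit cost. Stored independent random values can be read in constant time, as with the fully random hash functions of Anonymous (2026).

**Definition 1** (Weighted sketch)**.** A weighted sketch of dimension $D$ consists of a random map $\Phi:(\mathbb R^d)^p\to\mathbb C^D$ and random complex numbers $\lambda_1,\dots,\lambda_D$ of modulus one, drawn without seeing the data. Its estimator is
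$$\hat k(\mathbf x,\mathbf y)=\sum_{r=1}^D\lambda_r\,\Phi_r(\mathbf x)\overline{\Phi_r(\mathbf y)}.$$

We use three standard facts.

**(F1)** If $Z=\sum_i\sigma_ic_i$ with independent uniform signs $\sigma_i$ and $c_i\in\mathbb C$, then $\mathbb E|Z|^s\le(s\sum_i|c_i|^2)^{s/2}$ for $s\ge2$. This is Khintchine's inequality.

**(F2)** If $\mathbf S$ has $R$ rows and independent $\mathcal N(0,1/R)$ entries, then for unit vectors $\mathbf v,\mathbf v'$ and $0<\gamma<1$,
$$\Pr\big[|\langle\mathbf{Sv},\mathbf{Sv}'\rangle-\langle\mathbf v,\mathbf v'\rangle|>\gamma\big]\le4e^{-cR\gamma^2},$$
where $c>0$ is an absolute constant.

**(F3)** For a uniform permutation $\pi$ of $[n]$,
$$e_n(\delta_1,\delta_2,\dots)=\mathbb E_\pi\Big[\mathrm{sgn}(\pi)\prod_{\text{cycles }C\text{ of }\pi}\ \sum_j\delta_j^{|C|}\Big].$$

## 4 Analysis of `PhaseSketch`

### 4.1 Guarantees

**Theorem 1** (Bias, error and sketching time)**.** *There are absolute constants $C,L_0$ with the following property. Let $D$ be a power of two, let $L\ge\max\{L_0,\ln(pD)\}$, and put $\Lambda=\exp(CL^{3/4}\ln L)$. There is a weighted sketch of dimension $D$ such that, for all $\mathbf x,\mathbf y\in(\mathbb R^d)^p$,*
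$$|\mathbb E\hat k(\mathbf x,\mathbf y)-k(\mathbf x,\mathbf y)|\le e^{-L}\|\mathbf x\|\|\mathbf y\|,\qquad 
\mathbb E|\hat k(\mathbf x,\mathbf y)-k(\mathbf x,\mathbf y)|^2\le\frac\Lambda D\|\mathbf x\|^2\|\mathbf y\|^2 .$$
*Moreover, $\|\Phi(\mathbf x)\|_2^2\le\Lambda\|\mathbf x\|^2$, and $\Phi(\mathbf x)$ is computed in time $\Lambda\,(N+D)$.*

For a target error $\varepsilon\in(0,1)$, take $L=\max\{L_0,3\ln(2p/\varepsilon)\}$ and let $D$ be the least power of two that is at least $\Lambda/\varepsilon^2$. Then $\ln(pD)\le2L/3+\ln\Lambda\le L$ for large $L_0$. Since $p\le N$, this gives the bounds in the abstract.

| Algorithm | Dimension | Sketching time | Linear and unbiased |
|---|---|---|---|
| Complex `TensorSketch` | $O(2^p/\varepsilon^2)$ | $\tilde O(N+p2^p/\varepsilon^2)$ | yes |
| `Recursive TensorSketch`, then `CountSketch` | $O(1/\varepsilon^2)$ | $\tilde O(N+p^2/\varepsilon^2)$ | yes |
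| `PhaseSketch` | $\varepsilon^{-2}(p/\varepsilon)^{o(1)}$ | $(N+\varepsilon^{-2})(p/\varepsilon)^{o(1)}$ | no |

Table 1: **Cost of mean squared error $\varepsilon^2$ on real unit factors.**

**Proposition 2** (Lower bounds)**.**

*(i) Complex `Recursive TensorSketch` of width $D$ has variance at least $p(1-1/d)/D$ on some unit input.*

*(ii) If $d^p\ge\varepsilon^{-2}$, a weighted sketch with mean squared error at most $\varepsilon^2$ on all unit inputs has $D\ge1/(4\varepsilon^2)$.*

*Proof.* (i) The sketch applies independent Complex `CountSketch` matrices $\mathbf T_j$ to the factors, followed by independent linear maps that preserve squared norms in expectation. Let every factor of $\mathbf x=\mathbf y$ be $\mathbf v=d^{-1/2}(1,\dots,1)$. Then $\mathbb E[\hat k\mid\mathbf T_1,\dots,\mathbf T_p]=\prod_j\|\mathbf T_j\mathbf v\|_2^2$. Each term has mean $1$ and variance $(1-1/d)/D$ (Anonymous, 2026, Theorem 1). Hence
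$$\mathrm{Var}[\hat k]\ge\big(1+(1-1/d)/D\big)^p-1\ge p(1-1/d)/D.$$

(ii) Suppose $D<1/(4\varepsilon^2)$, and choose $2D\le d^p$ standard basis tensors. Their kernel matrix is the identity, while the estimated matrix has rank at most $D$. The squared Frobenius error is thus at least $D$. This forces $4D^2\varepsilon^2\ge D$, a contradiction. □

For $d\ge2$ and $p\ge8$, part (i) contradicts the bound $2/D$ in Theorem 7 of Anonymous (2026).

**Conventions for the proof of Theorem 1.** We normalize the factors and multiply the final features by $\|\mathbf x\|$, so all factors below are unit vectors. Inequalities involving $L$ are asserted for $L\ge L_0$, with $L_0$ a sufficiently large absolute constant. Set
$$B=\lceil e^{\sqrt L}\rceil,\qquad q=\lceil16\sqrt L\rceil,\qquad \eta=e^{-L^{3/4}},\qquad h=\lceil4L^{1/4}\rceil .$$
Assign each $j\in[p]$ independently and uniformly to one of $B$ groups $I_1,\dots,I_B$. For a fixed pair $\mathbf x,\mathbf y$, write
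$$\rho_j=\langle\mathbf x_j,\mathbf y_j\rangle,\qquad\theta_j=\sqrt{1-\rho_j^2},\qquad\tau=\sum_j\theta_j^2,\qquad k_b=\prod_{j\in I_b}\rho_j .$$
Note that $|\rho_j|\le e^{-\theta_j^2/2}$.

### 4.2 Complex Phase Alignment

**Definition 4.1: Phases.** Draw independent standard complex Gaussian vectors $\mathbf g_j\in\mathbb C^d$. Put $\alpha_j(\mathbf x)=\arg(\mathbf g_j^\top\mathbf x_j)$ and $a_j(\mathbf x)=e^{\mathrm i\alpha_j(\mathbf x)}$.

For the analysis, define
$$\varphi_j=\alpha_j(\mathbf x)-\alpha_j(\mathbf y),\qquad\mathbf u_j=a_j(\mathbf x)\mathbf x_j-a_j(\mathbf y)\mathbf y_j,\qquad t_j=a_j(\mathbf x)^2-a_j(\mathbf y)^2,$$
and $m_j=\|\mathbf u_j\|_2^2+|t_j|^2$. For $\sigma=\pm1$, put
$$\delta_j(\sigma)=\tfrac14|t_j|^2-\tfrac12\|\mathbf u_j\|_2^2-\tfrac14\sigma\,\overline{t_j}\;\mathbf u_j^\top\mathbf u_j. \tag{1}$$

**Lemma 3.** *For every choice of $\mathbf g_j$ and a uniform sign $\sigma$,*
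$$\rho_j=\mathbb E_\sigma\big[e^{\mathrm i\sigma\varphi_j}(1+\delta_j(\sigma))\big],\qquad|\delta_j(\sigma)|\le m_j\le8 .$$
*Moreover, $\mathbb E m_j\le52\,\theta_j^2\ln(e/\theta_j^2)$.*

*Proof.* Drop the index $j$, and write $a,a'$ for the phases of the two inputs. Direct expansion gives
$$\|\mathbf u\|_2^2=2-2\rho\cos\varphi,\qquad t=2\mathrm i\,aa'\sin\varphi,\qquad\mathbf u^\top\mathbf u=2aa'(\cos\varphi-\rho).$$
Substituting into (1) yields $\delta(\sigma)=e^{-\mathrm i\sigma\varphi}(\rho-\cos\varphi)$. Since $\mathbb E_\sigma e^{\mathrm i\sigma\varphi}=\cos\varphi$, the identity follows. The deterministic bounds follow from (1) and $|t|,\|\mathbf u\|_2\le2$.

Negating the factor $\mathbf y$ negates $a'$ and leaves $\mathbf u$ and $t$ unchanged. So assume $\rho\ge0$. If $\theta=0$ then $m=0$. Otherwise write $\mathbf y=\rho\mathbf x+\theta\mathbf z$ for a unit vector $\mathbf z\perp\mathbf x$.

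The variables $A=\mathbf g^\top\mathbf x$ and $A'=\mathbf g^\top\mathbf z$ are independent standard complex Gaussians. Their squared moduli are exponential, so $Y=1+|A'|^2/|A|^2$ satisfies $\Pr[Y>s]=1/s$ for $s\ge1$. Using $1-\rho\le\theta$,
$$|a-a'|\le\frac{2|A-(\rho A+\theta A')|}{|A|}\le2\theta\Big(1+\frac{|A'|}{|A|}\Big).$$
Therefore
$$\mathbb E|a-a'|^2\le8\,\mathbb E\min\{1,\theta^2Y\}=8\theta^2\ln(e/\theta^2).$$
Finally, $|t|\le2|a-a'|$ and $\|\mathbf u\|_2\le|a-a'|+\sqrt2\,\theta$. Hence $m\le6|a-a'|^2+4\theta^2$, which gives the claim. □

### 4.3 Features for One Group

Fix a smooth, compactly supported $\chi:\mathbb C\to[0,1]$ that equals $1$ on the unit disc. Apply Fourier inversion on $\mathbb R^2$ to $z\chi(z)$. This gives a constant $c_0\ge1$ and a random pair $(\xi,\zeta)\in\mathbb C^2$ with $|\zeta|=1$ such that
$$z\,\chi(z/L^2)=c_0L^2\;\mathbb E\big[\zeta\,e^{\mathrm i\,\mathrm{Re}(\bar\xi z)/L^2}\big]\qquad\text{for all }z\in\mathbb C. \tag{2}$$

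**Definition 4.2: Group feature.** For the group $I_b$, make the following independent choices.

1. Draw uniform signs $\sigma_j$ and $\omega_{\ell j}$, and uniform $\mathbf w_{sj}\in\{\pm1\}^d$, for $j\in I_b$, $\ell\le3q$ and $s\le q$. We call these the *table signs*. Put $T_j(\mathbf x)=a_j(\mathbf x)^2$ and $U_{sj}(\mathbf x)=a_j(\mathbf x)\,\mathbf w_{sj}^\top\mathbf x_j$.

2. Draw $n$ uniformly from $\{0,\dots,q\}$ and then a uniform permutation $\pi$ of $[n]$. Give each *slot* $s\in[n]$ a list of *atoms* and a sign $\epsilon_s$:

   | Probability | Atoms | $\epsilon_s$ |
   |---|---|---|
   | $1/4$ | $T_j,\ \overline{T_j}$ | $+1$ |
   | $1/2$ | $U_{sj},\ \overline{U_{sj}}$ | $-1$ |
   | $1/4$ | $\sigma_j\overline{T_j},\ U_{sj},\ U_{sj}$ | $-1$ |

   An atom is a family of functions indexed by $j\in I_b$. Number the atoms by $\ell=1,\dots,n'$, where $n'\le3q$, and denote them by $A_{\ell j}(\mathbf x)$.

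3. For each atom, draw a copy $(\xi_\ell,\zeta_\ell)$ of $(\xi,\zeta)$.

The atoms whose slots lie in one cycle of $\pi$ form a *bundle*. Order each bundle cyclically and let $\ell^+$ be the successor of $\ell$. A bundle has at least two atoms, so $\ell^+\ne\ell$. Define
$$z_\ell(\mathbf x)=\sum_{j\in I_b}\omega_{\ell j}\,\omega_{\ell^+j}\,A_{\ell j}(\mathbf x),\qquad 
H_b(\mathbf x)=\sum_{j\in I_b}\sigma_j\alpha_j(\mathbf x)+L^{-2}\sum_\ell\mathrm{Re}\big(\bar\xi_\ell z_\ell(\mathbf x)\big),$$
$$\mu_b=(q+1)\,\mathrm{sgn}(\pi)\prod_s\epsilon_s\prod_\ell(c_0L^2\zeta_\ell).$$
The feature is $e^{\mathrm iH_b(\mathbf x)}$ and its weight is $\mu_b$.

The weight satisfies
$$1\le|\mu_b|\le M:=(q+1)(c_0L^2)^{3q}=\exp(O(\sqrt L\ln L)).$$
With the groups and the $\mathbf g_j$ fixed, let $\tilde k_b=\mathbb E[\mu_be^{\mathrm i(H_b(\mathbf x)-H_b(\mathbf y))}]$.

**Lemma 4.** *If $\tau\le L^2$, then $|\tilde k_b-k_b|\le e^{-3L}$ with probability at least $1-2e^{-4L}$ over the groups and the $\mathbf g_j$.*

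*Proof.* We first show that the $m_j$ in one group are small in aggregate. We then express the low-degree part of $k_b$ through the differences $Z_\ell=z_\ell(\mathbf x)-z_\ell(\mathbf y)$, and finally bound the effect of $\chi$.

**The good event.** Separate the indices with $\theta_j^2\le e^{-L}$ from the others. Since $p\le e^L$, Lemma 3 gives
$$\sum_j\mathbb Em_j\le52(1+L)(\tau+1)\le L^4.$$
The variables $X_j=m_j\mathbf 1[j\in I_b]$ are independent and lie in $[0,8]$. Their means sum to some $\nu\le L^4/B\le e^{-\sqrt L/2}$. Hence
$$\mathbb E\sum_{n>q}e_n(X)\le\sum_{n>q}\frac{\nu^n}{n!}\le\nu^q\le e^{-8L},\qquad\mathbb E\,e^{\sum_jX_j/8}\le e^{\nu/4}\le2 .$$
By Markov's inequality, with probability at least $1-2e^{-4L}$,
$$\sum_{n>q}e_n(X)\le e^{-4L}\qquad\text{and}\qquad\sum_{j\in I_b}m_j\le L^2. \tag{3}$$
Fix an outcome satisfying (3).

**The low-degree part.** Put $E=\exp(\mathrm i\sum_{j\in I_b}\sigma_j\varphi_j)$ and $\boldsymbol\delta=(\delta_j(\sigma_j))_{j\in I_b}$. Multiplying the identities of Lemma 3 gives $k_b=\mathbb E_\sigma[E\sum_{n\ge0}e_n(\boldsymbol\delta)]$. By (3), the terms with $n>q$ contribute at most $e^{-4L}$.

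Write $\Delta_{\ell j}=A_{\ell j}(\mathbf x)-A_{\ell j}(\mathbf y)$. Expand $\prod_\ell Z_\ell$ by choosing an index $j_\ell$ for each atom. The signs with first index $\ell^+$ occur as $\omega_{\ell^+j_\ell}\,\omega_{\ell^+j_{\ell^+}}$. A term therefore survives averaging over $\omega$ exactly when $j_\ell$ is constant on each bundle. Thus
$$\mathbb E_\omega\prod_\ell Z_\ell=\prod_{\text{cycles }C}\ \sum_{j\in I_b}\ \prod_{s\in C}\ \prod_{\ell\text{ in slot }s}\Delta_{\ell j}.$$
We have $T_j(\mathbf x)-T_j(\mathbf y)=t_j$ and $U_{sj}(\mathbf x)-U_{sj}(\mathbf y)=\mathbf w_{sj}^\top\mathbf u_j$. Also,
$$\mathbb E|\mathbf w_{sj}^\top\mathbf u_j|^2=\|\mathbf u_j\|_2^2,\qquad\mathbb E(\mathbf w_{sj}^\top\mathbf u_j)^2=\mathbf u_j^\top\mathbf u_j.$$
By (1), the mean of $\epsilon_s\prod_{\ell\text{ in slot }s}\Delta_{\ell j}$ given $\sigma$ is $\delta_j(\sigma_j)$. The slots are independent given $\sigma$, so (F3) yields
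$$\mathbb E\Big[(q+1)\,\mathrm{sgn}(\pi)\prod_s\epsilon_s\cdot E\prod_\ell Z_\ell\Big]=\mathbb E_\sigma\Big[E\sum_{n\le q}e_n(\boldsymbol\delta)\Big]. \tag{4}$$

**The cutoff.** By (2), $\tilde k_b$ is the left side of (4) with each $Z_\ell$ replaced by $Z_\ell\,\chi(Z_\ell/L^2)$. This changes the product only when $Z_*=\max_\ell|Z_\ell|$ exceeds $L^2$. Since $n'\le3q\le L$, the change is then at most
$$Z_*^{n'}\le L^{6q}\sum_\ell(|Z_\ell|/L^2)^L.$$
Given the choices in step 2, each $Z_\ell$ is a sum of independent signs whose squared coefficients total at most $\sum_{j\in I_b}m_j\le L^2$. By (F1), $\mathbb E(|Z_\ell|/L^2)^L\le L^{-L/2}$. The cutoff thus changes (4) by at most $3q(q+1)L^{6q-L/2}\le e^{-4L}$.

The two errors sum to at most $e^{-3L}$. □

### 4.4 Normalized Recursive Sketch

The product of all $B$ group weights would be too large. We next construct a coarse approximation to $k_b$ that needs no weight.

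**Definition 4.3: Coarse sketch.** Put $\gamma=\eta/(8L)$ and $R=\lceil L^2/\gamma^2\rceil$. Place the factors indexed by $I_b$ at the leaves of the smallest complete binary tree that holds them, padding with the scalar $1$. The input of a leaf is its factor. The input of an internal node is the tensor product of its children's outputs. A node with input $\mathbf z$ outputs $\mathbf{Sz}/\|\mathbf{Sz}\|_2$, where $\mathbf S$ is a fresh Gaussian matrix as in (F2). The output of the root is $\mathbf V_b(\mathbf x)\in\mathbb R^R$.

Write $c_b=\langle\mathbf V_b(\mathbf x),\mathbf V_b(\mathbf y)\rangle\in[-1,1]$.

**Lemma 5.** *For every pair $\mathbf x,\mathbf y$, we have $|c_b-k_b|\le\eta$ with probability at least $1-e^{-4L}$.*

*Proof.* We show that the error of a node vanishes on parallel inputs, and deduce that a whole level contributes only $O(\gamma)$.

**One node.** Let the two inputs have inner product $\rho$, and the two outputs inner product $c$. If $|\rho|=1$ then $c=\rho$. Otherwise write the inputs as $\beta_1\mathbf v_1\pm\beta_2\mathbf v_2$ with $\mathbf v_1,\mathbf v_2$ orthonormal. Then $\rho=\beta_1^2-\beta_2^2$ and $1-\rho^2=4\beta_1^2\beta_2^2$.

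Let $G_{ii'}=\langle\mathbf{Sv}_i,\mathbf{Sv}_{i'}\rangle$. Apply (F2) conditionally on the lower nodes and take a union bound over at most $4p$ nodes. With probability at least $1-e^{-4L}$, every entry of $G-I$ is at most $\gamma$ in absolute value at every node.

Put $w=\beta_1^2G_{11}+\beta_2^2G_{22}\ge1-\gamma$ and $r=(\beta_1^2G_{11}-\beta_2^2G_{22})/w$. Then $|r|\le1$, and
$$r-\rho=\frac{(1-\rho^2)(G_{11}-G_{22})}{2w},\qquad c=r\Big(1-\frac{(1-\rho^2)G_{12}^2}{w^2}\Big)^{-1/2}.$$
For $\gamma\le1/10$, these give $|c-\rho|\le2\gamma(1-\rho^2)$.

**One level.** For the nodes $v$ of a level, put $s_v=1-\rho_v^2$ and $s=\sum_vs_v$. Both $|\rho_v|$ and $|c_v|$ are at most $1-s_v/4$. Replacing one term at a time,
$$\Big|\prod_vc_v-\prod_v\rho_v\Big|\le\sum_v2\gamma s_v\,e^{-(s-s_v)/4}\le2e^{1/4}\gamma\,se^{-s/4}\le4\gamma .$$
The product of the $c_v$ on one level equals the product of the $\rho_v$ on the next. There are at most $\log_2p+2\le2L$ levels, so the total error is at most $8L\gamma=\eta$. □

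### 4.5 Combining the Groups

Let $\mathcal Q$ denote the groups, the $\mathbf g_j$ and the coarse sketches. All $D$ coordinates will share $\mathcal Q$. Let $\mathcal S$ be the set of pairs $(S,S')$ with $S'\subseteq S\subseteq[B]$ and $|S|\le h$. Then $|\mathcal S|\le(2B+1)^h$.

**Definition 4.4: One `PhaseSketch` feature.** Make the following independent choices.

- Draw $(S,S')$ uniformly from $\mathcal S$, and a group feature $(H_b,\mu_b)$ for each $b$.
- Put $W=\lceil BL^2\rceil$. For $b\in[B]$ and $i\in[R]$, draw a $W\times W$ matrix $\mathbf G_{bi}$ with independent $\mathcal N(0,1/W)$ entries.
- Draw $\mathbf g\sim\mathcal N(0,\mathbf I_W)$.

With the matrix product taken in increasing order of $b$, set
$$\psi_0(\mathbf x)=\mathbf g^\top\prod_{b\notin S'}\Big(\sum_i\mathbf V_b(\mathbf x)_i\,\mathbf G_{bi}\Big)\mathbf e_1,\qquad\psi=\psi_0\,\mathbf 1[|\psi_0|\le L].$$
Put $\mu=|\mathcal S|(-1)^{|S\setminus S'|}\prod_{b\in S'}\mu_b$. The feature and its weight are
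$$\phi(\mathbf x)=\sqrt{|\mu|}\;\psi(\mathbf x)\prod_{b\in S'}e^{\mathrm iH_b(\mathbf x)},\qquad\lambda=\mu/|\mu| .$$

Every outcome satisfies
$$|\phi(\mathbf x)|^2\le\Lambda_0:=L^2\big((2B+1)M\big)^h=\exp(O(L^{3/4}\ln L)), \tag{5}$$
and in particular $\Lambda_0\le e^{L/4}$. Define $\kappa(\mathbf x,\mathbf y)=\mathbb E[\lambda\phi(\mathbf x)\overline{\phi(\mathbf y)}\mid\mathcal Q]$.

**Lemma 6.** *For every pair $\mathbf x,\mathbf y$ with unit factors, $\mathbb E_{\mathcal Q}|\kappa(\mathbf x,\mathbf y)-k(\mathbf x,\mathbf y)|^2\le e^{-2L}$.*

*Proof.* We identify $\kappa$ with a truncated expansion around the $c_b$, and then treat small and large $\tau$ separately.

**The expansion.** Independence of the Gaussian matrices gives
$$\mathbb E[\psi_0(\mathbf x)\psi_0(\mathbf y)\mid\mathcal Q,S']=\prod_{b\notin S'}c_b.$$
The variable $\psi_0(\mathbf x)^2$ is distributed as $\chi_1^2$ times at most $B$ independent copies of $\chi_W^2/W$. For $s=\lfloor L\rfloor$, this gives $\mathbb E\psi_0^{2s}\le(2s)^se^{Bs^2/W}\le e(2L)^s$. Hence
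$$\mathbb E(\psi-\psi_0)^2\le eL^2(2/L)^s\le e^{-10L}.$$
By Cauchy–Schwarz, $|\kappa-P|\le2\Lambda_0e^{-5L}$, where
$$P=\sum_{(S,S')\in\mathcal S}(-1)^{|S\setminus S'|}\prod_{b\in S'}\tilde k_b\prod_{b\notin S'}c_b=\sum_{|S|\le h}\ \prod_{b\in S}(\tilde k_b-c_b)\prod_{b\notin S}c_b. \tag{6}$$
Since $2\eta B\le e^{-L^{3/4}/2}$, we also have
$$\sum_{n>h}(2\eta B)^n\le e^{-2L}. \tag{7}$$

**Case I: $\tau\le L^2$.** With probability at least $1-e^{-3L}$, Lemmas 4 and 5 hold for all groups. Then $|\tilde k_b-c_b|\le2\eta$. Without the restriction $|S|\le h$, the last sum in (6) would equal $\prod_b\tilde k_b$. By (7), the restriction changes it by at most $e^{-2L}$. Also,
$$\Big|\prod_b\tilde k_b-k\Big|\le(1+e^{-3L})^B-1\le e^{-2L}.$$

**Case II: $\tau>L^2$.** Now $|k|\le e^{-L^2/2}$, and we show that $P$ is also small. The sum $\tau_b=\sum_{j\in I_b}\theta_j^2$ satisfies $\mathbb Ee^{\tau_b}\le e^{2\tau/B}$. Since $B\ge16h$,
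$$\Pr[\tau_b>\tau/(4h)]\le e^{-\tau/(8h)}\le e^{-4L}.$$
So with probability at least $1-e^{-3L}$, all groups satisfy Lemma 5 and $\tau_b\le\tau/(4h)$. On this event, any product of the $|k_b|$ that omits at most $2h$ groups is at most $e^{-\tau/4}$.

For $|S'|\le h$, expand $\prod_{b\notin S'}(|k_b|+\eta)$ by the number $n$ of factors $\eta$. This gives
$$\prod_{b\notin S'}|c_b|\le e^{-\tau/4}\sum_{n\le h}(\eta B)^n+\sum_{n>h}(\eta B)^n\le2e^{-2L}.$$
As $|\tilde k_b|\le M$ always holds, the first sum in (6) gives $|P|\le2\Lambda_0e^{-2L}$.

**Conclusion.** In both cases $|\kappa-k|\le e^{-3L/2}$ outside an event of probability $e^{-3L}$. On that event, $|\kappa-k|\le\Lambda_0+1\le2e^{L/4}$. The mean square is at most $e^{-3L}+4e^{-5L/2}\le e^{-2L}$. □

Evaluating $D$ independent copies of $\phi$ would take $D$ passes over the input. Pairwise independence suffices and is much cheaper.

**Definition 4.5: `PhaseSketch` mapping.** Draw $\mathcal Q$ once, and index the coordinates by $r\in\mathbb F_2^{\log_2D}$. For each scalar table sign in Definition 4.2, draw independent uniform $e\in\mathbb F_2$ and $f\in\mathbb F_2^{\log_2D}$. In copy $r$, give that sign the value $(-1)^{e+\langle r,f\rangle}$. Make all remaining choices of Definitions 4.2 and 4.4 independently for each $r$. This defines $(\phi_r,\lambda_r)$. Put $\Phi_r=\phi_r/\sqrt D$.

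**Proof of Theorem 1**

*Proof.* The error bounds follow from pairwise independence, and the time bound from the Walsh–Hadamard transform.

**Bias and error.** For $r\ne r'$, the pair $(e+\langle r,f\rangle,\ e+\langle r',f\rangle)$ is uniform on $\mathbb F_2^2$. Given $\mathcal Q$, any two copies are therefore independent and distributed as in Definition 4.4. Thus $\hat k$ has conditional mean $\kappa$ and, by (5), conditional variance at most $\Lambda_0^2/D$. Lemma 6 gives the bias bound and
$$\mathbb E|\hat k-k|^2\le\Lambda_0^2/D+e^{-2L}\le2\Lambda_0^2/D.$$
The norm bound is (5).

**Sketching time.** The phases take $O(N)$ time. The coarse sketches take $O(RN+(p+B)R^3)$ time.

The sum $z_\ell(\mathbf x)$ is specified by $\ell$, $\ell^+$ and the atom, so it has $O(q^3)$ possible forms per group. We compute every form for all $r$ at once. A product of table signs again has the form $(-1)^{e+\langle r,f\rangle}$. As a function of $r$, each form is therefore
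$$\sum_iv_i\,(-1)^{e_i+\langle r,f_i\rangle},$$
with at most $\sum_{j\in I_b}\mathrm{nnz}(\mathbf x_j)$ terms and with $v_i$ independent of $r$. Add $(-1)^{e_i}v_i$ to cell $f_i$ of an array of length $D$, and apply one Walsh–Hadamard transform. The same method computes $\sum_{j\in I_b}\sigma_j\alpha_j(\mathbf x)$. Over all groups, this takes $O(q^3L(N+BD))$ time.

Each coordinate is then assembled in $O(BRW^2)$ time. Since $B$, $R$, $W$ and $q$ are all $\exp(O(L^{3/4}))$, a large enough $C$ proves the theorem. □

### 4.6 Concentration and Linear Models

**Corollary 7** (Concentration)**.** *Let $\varepsilon,\delta\in(0,1)$. For some $\Gamma=(p/\varepsilon\delta)^{o(1)}$, there is a weighted sketch of dimension $O(\Gamma\varepsilon^{-2})$ and sketching time $O(\Gamma(N/\varepsilon+\varepsilon^{-2}))$ such that every real pair satisfies*
$$\Pr\big[|\hat k(\mathbf x,\mathbf y)-k(\mathbf x,\mathbf y)|>\varepsilon\|\mathbf x\|\|\mathbf y\|\big]\le\delta .$$

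*Proof.* Take $L=\max\{L_0,\ln(4p/\varepsilon\delta)\}$ and a power of two $D\in[1/\varepsilon,2/\varepsilon]$. Concatenate $t$ sketches that share $\mathcal Q$ and are otherwise independent, and scale by $t^{-1/2}$.

Given $\mathcal Q$, their estimates have mean $\kappa$, modulus at most $\Lambda_0$ and variance at most $\Lambda_0^2\varepsilon$. Apply Bernstein's inequality to the real and imaginary parts. For $t=O(\Lambda_0^2\varepsilon^{-1}\ln(2/\delta))$, the average is within $\varepsilon/2$ of $\kappa$ with probability at least $1-\delta/2$. By Lemma 6, $\Pr[|\kappa-k|>\varepsilon/2]\le4e^{-2L}/\varepsilon^2\le\delta/2$. □

The next guarantee holds for tensors of any rank and does not involve the weights $\lambda_r$.

**Corollary 8** (Multilinear models)**.** *Let $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$ have real unit factors. Let $\boldsymbol{\mathcal T}$ be a real tensor with $\|\boldsymbol{\mathcal T}\|_F\le1$, and put $f_i=\langle\boldsymbol{\mathcal T},\bigotimes_j\mathbf x_j^{(i)}\rangle$. For the sketch of Theorem 1, there is a vector $\mathbf w\in\mathbb C^D$, depending on $\boldsymbol{\mathcal T}$, the data and the sketch, with $\mathbb E\|\mathbf w\|_2^2\le1$ and*
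$$\mathbb E\,\frac1n\sum_{i=1}^n\big|\mathbf w^\top\Phi(\mathbf x^{(i)})-f_i\big|^2\le\frac{\Lambda}{D}.$$

*Proof.* Fix $\mathcal Q$. Let $\boldsymbol\phi\in\mathbb C^n$ list the values of one feature on the data, and let $\mathbf K$ be the kernel matrix. Put
$$\mathbf K^+=\mathbb E[\boldsymbol\phi\boldsymbol\phi^*\mid\mathcal Q],\qquad\mathbf K'=\mathbb E[\lambda\boldsymbol\phi\boldsymbol\phi^*\mid\mathcal Q],\qquad\nu=\|\mathbf K'-\mathbf K\|_F+ne^{-L}.$$
Lemma 6 gives $\mathbb E\nu\le2ne^{-L}$. Since $|\lambda|=1$, we have $|\mathbf c^*\mathbf K'\mathbf c|\le\mathbf c^*\mathbf K^+\mathbf c$ for all $\mathbf c$. Hence
$$\mathbf f\mathbf f^\top\preceq\mathbf K\preceq\mathbf K^++\nu\mathbf I.$$
It follows that $\mathbf c=(\mathbf K^++\nu\mathbf I)^{-1}\mathbf f$ satisfies $\mathbf c^*\mathbf K^+\mathbf c+\nu\|\mathbf c\|_2^2\le1$.

Set $w_r=\boldsymbol\phi_r^*\mathbf c/\sqrt D$. Then $\mathbb E[\|\mathbf w\|_2^2\mid\mathcal Q]=\mathbf c^*\mathbf K^+\mathbf c\le1$. The vector of predictions has conditional mean $\mathbf K^+\mathbf c=\mathbf f-\nu\mathbf c$, and $\|\nu\mathbf c\|_2^2\le\nu$. By pairwise independence and (5), each prediction has conditional variance at most $\Lambda_0/D$. The average error is at most $\Lambda_0/D+2e^{-L}\le\Lambda/D$. □

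## 5 Conclusion

For real tensor products and weighted estimators, mean squared error $\varepsilon^2$ can be achieved in time $(N+\varepsilon^{-2})^{1+o(1)}$. Complex randomness makes this possible by resolving the sign of each factor at a cost almost quadratic in the angle. The result is asymptotic. The overhead $\Lambda$ is far too large at practical sizes, and we report no experiments.

The following questions remain.

- Can the same time be achieved with all $\lambda_r=1$, or with a spectral guarantee? Our estimated kernel matrix need not be positive semidefinite.
- Can $\Lambda$ be made polylogarithmic, and can the bias be removed?
- Does the result extend to complex inputs? Lemma 3 uses that the factors are real.
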